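# Price of Anarchy of Innovation Diffusion in a Fixed Social Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the networked coordination game, two neighbors earn $\alpha$ each if both adopt an innovation, $\beta$ if both keep the status quo, and a compatibility payoff $\gamma$ otherwise, where $\alpha\ge\beta\ge\gamma\ge0$. The pure Price of Anarchy (PoA) is at least $\alpha/\beta$. Chen and Wu proved the upper bound $p(\gamma)=\alpha(\alpha+\beta-2\gamma)/(\alpha\beta-\gamma^2)$, which decreases as compatibility grows. Their worst network, however, changes with $\gamma$.

We ask what compatibility does when the network stays the same. For $\alpha>\beta$, we show that *every* continuous function of $\gamma$ between $\alpha/\beta$ and $p(\gamma)$ is, up to an arbitrarily small uniform error, the PoA of a single connected network. We also determine exactly which discontinuous functions can be approximated in this way. The proof rests on an exact result: the sets of thresholds at which the two behaviors can coexist on a finite connected graph are precisely the finite unions of closed rational intervals in $(0,1)$ that are symmetric about $1/2$. Finally, for all fixed rational payoffs with $\gamma<\beta$, it is NP-hard to distinguish networks with PoA equal to $\alpha/\beta$ from networks with PoA arbitrarily close to $p(\gamma)$.

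## 1 Introduction

The value of a technology or a convention often depends on how many of one's friends use it. Threshold models of this effect go back to Granovetter [10], and Ellison [9] and Morris [13] studied them as coordination games on a network. Each player chooses an innovation $A$ or the status quo $B$, and prefers $A$ once more than a fraction $q$ of her neighbors use it. Besides the two consensus equilibria there may be equilibria in which the behaviors *coexist*, and Morris asked for which thresholds this happens.

The efficiency of such games has mostly been studied through worst-case bounds. Davis et al. [6] considered networked versions of symmetric two-player games, and Kleer and Schäfer [12] bounded the Price of Anarchy (PoA) of clustering games in terms of the topology. Our starting point is the work of Chen and Wu [5]. They found the worst PoA of the diffusion game over all networks, and showed that it decreases with the compatibility $\gamma$ between $A$ and $B$. This is what one would expect, since raising $\gamma$ lowers the threshold for adopting $A$ and lowers no payoff.

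A firm or regulator that raises compatibility does so on one given network, about which a comparison of worst cases says little. This suggests three questions.

- On a fixed network, which functions of $\gamma$ can the PoA be?
- On a fixed network, which sets of thresholds can admit coexistence?
- Given the network, can one efficiently compute a better guarantee than the worst-case bound?

Several earlier results are related. Immorlica et al. [11] found a non-monotone effect of compatibility in a different model, where players may pay to use both technologies and the question is whether $A$ takes over an infinite graph. Deijfen and Häggström [7] built infinite graphs with unusual coexistence regions for the two-type Richardson growth model; our second question is the analogue of theirs. In graph theory, coexistent equilibria are the *$q$-internal partitions* of Ban and Linial [2]. They, and recently Shapko et al. [14], constructed regular graphs with no such partition for particular values of $q$. Arditti et al. [1] related the absence of coexistence to convergence to consensus. We know of no earlier description of all the possible sets of thresholds.

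On the computational side, Bazgan, Tuza and Vanderpooten [3] proved that deciding coexistence at $q=1/2$ is NP-complete. Deligkas et al. [8] proved that finding a best equilibrium is NP-hard in more general coordination games.

We answer the three questions for pure equilibria on finite connected graphs. Theorem 1 shows that the evident necessary conditions on the set of coexistence thresholds are sufficient. Theorem 2 characterizes, for $\alpha>\beta$, the uniform limits of PoA curves. Among continuous functions, the known upper and lower bounds are the only constraints. In particular, for suitable payoffs, an arbitrarily small increase in compatibility can almost halve the welfare of the worst equilibrium. Theorem 3 shows that, for fixed rational payoffs with $\gamma<\beta$ and unless P = NP, no polynomial-time algorithm approximates the PoA with a better ratio than the one that ignores the network and reports the bound of [5].

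The main difficulty is to rule equilibria out. As noted in [2], a theorem of Stiebitz [15] gives, at every threshold, a nontrivial partition in which no player is more than one neighbor short of equilibrium. We therefore need exact counts, and we obtain them in almost complete graphs. Passing to the complement of a dense graph is an idea of Ban and Linial [2]. The elementary facts about twin vertices behind our Lemma 1 also appear, for $q=1/2$, in [14, Lemma 2.2].

## 2 Game Setting

All networks $G=(V,E)$ are finite simple graphs with at least one edge. The payoffs satisfy $\alpha\ge\beta\ge\gamma\ge0$, with $\beta>0$ and $\alpha>\gamma$. Each endpoint of an edge receives

- $\alpha$ if both endpoints play $A$;
- $\beta$ if both endpoints play $B$;
- $\gamma$ if they play differently.

A player's utility is the sum over her edges. We identify a pure profile with its set $X\subseteq V$ of $A$-players. Let $d(v)$ be the degree of $v$, and $d_X(v)$ its number of neighbors in $X$. Put
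$$q=q(\gamma)=\frac{\beta-\gamma}{\alpha+\beta-2\gamma},\qquad g(v)=d_X(v)-q\,d(v).$$
Playing $A$ gives $v$ exactly $(\alpha+\beta-2\gamma)g(v)$ more than playing $B$. So the Nash equilibria are the $q(\gamma)$-equilibria in the following sense.

**Definition 1.** For $q\in[0,1]$, a profile $X$ is a *$q$-equilibrium* if $g\ge0$ on $X$ and $g\le0$ outside $X$. It is *coexistent* if $X\ne\emptyset,V$. The *coexistence set* $\operatorname{Coex}(G)$ consists of all $q\in(0,1)$ for which $G$ has a coexistent $q$-equilibrium.

Replacing $(X,q)$ by $(V\setminus X,1-q)$ changes the sign of $g$ and preserves equilibria. We call this *swapping*.

**Definition 2.** Let $w(X)$ be the average payoff of an edge, so that the social welfare is $2|E|\,w(X)$. Let $w_G(\gamma)$ be the minimum of $w(X)$ over all $q(\gamma)$-equilibria. Since $X=V$ is optimal,
$$\operatorname{PoA}_G(\gamma)=\alpha/w_G(\gamma).$$

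For $q=q(\gamma)$, direct calculation gives
$$w^*(\gamma):=\frac{\alpha\beta-\gamma^2}{\alpha+\beta-2\gamma}=q^2\alpha+(1-q)^2\beta+2q(1-q)\gamma=\beta-(\beta-\gamma)q. \tag{1}$$
As $q(\gamma)\le1/2$, we have $w^*\ge\beta/2$. The equilibrium $X=\emptyset$ and the bound of Chen and Wu [5] give
$$w^*(\gamma)\le w_G(\gamma)\le\beta,\qquad\text{that is,}\qquad \frac\alpha\beta\le\operatorname{PoA}_G(\gamma)\le p(\gamma):=\frac{\alpha}{w^*(\gamma)}. \tag{2}$$
One way to see their bound is that playing $A$ with probability $q$ earns $w^*$ on each edge, whatever the neighbor does. A best response earns at least as much in total.

## 3 Coexistence Set of a Network

**Definition 3.** A set $S\subseteq(0,1)$ is *admissible* if it is invariant under $q\mapsto1-q$ and is a finite union of closed intervals with rational endpoints. Intervals may be single points, and $S$ may be empty.

If $G$ is connected and $X\neq\emptyset,V$, then $X$ is a $q$-equilibrium exactly when
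$$\max_{v\notin X}\frac{d_X(v)}{d(v)}\le q\le\min_{v\in X}\frac{d_X(v)}{d(v)}. \tag{3}$$
By connectivity, the left side is positive and the right side is less than $1$. Together with swapping, this shows that $\operatorname{Coex}(G)$ is admissible. In this section we prove the converse.

Our graphs are *joins*: we take disjoint graphs, called *parts*, and add all edges between different parts. Write $N=|V|-1$. Let $k(v)$ be the number of other vertices not adjacent to $v$, and let $j(v)$ be the number of these that lie in $X$. Both numbers are determined within the part of $v$.

**Definition 4.** For $0<q<1$, the *level* of $X$ is the real number $\tau$ given by $|X|=q(N-\tau)$.

Since $d(v)=N-k(v)$ and $d_X(v)=|X|-j(v)-\mathbf 1_X(v)$, we have
$$g(v)=q\,(k(v)-\tau)-j(v)-\mathbf 1_X(v). \tag{4}$$
The equilibrium conditions therefore read
$$q\,(k(v)-\tau)\ge j(v)+1\quad(v\in X),\qquad q\,(k(v)-\tau)\le j(v)\quad(v\notin X). \tag{5}$$
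Given $q$ and $\tau$, call a profile of a part *stable* if all its vertices satisfy (5). A $q$-equilibrium is then the same as a number $\tau$ and a stable profile of each part, with $q(N-\tau)$ $A$-players in total.

**Definition 5.** We use three kinds of parts.

- A *hub* is a single vertex.
- For $1\le a\le b$, the *pair* $P(a,b)$ is the disjoint union of the cliques $K_a$ and $K_b$. We write $P(a)=P(a,a)$.
- For $1\le r\le k$, the *filter* $F(k,r)$ is the disjoint union of $r$ isolated vertices and a clique on $k-r+1$ vertices.

**Lemma 1.**

1. *A hub playing $B$ is stable if and only if $\tau\ge0$. In that case a hub playing $A$ is not stable.*
2. *Let $\tau\ge0$. The stable sets of $A$-players in $P(a,b)$ are exactly the following: the empty set, if $\tau\ge b$; the clique $K_a$, if $\tau\le b-1/q$; the clique $K_b$, if $\tau\le a-1/q$.*
3. *Let $\tau\ge r$ and $h=q(k-\tau)$. If $h\le0$ or $h\ge r$, then $F(k,r)$ has a unique stable profile, with $0$ or $r$ $A$-players respectively. If $0<h<r$, it has a stable profile if and only if $h$ is an integer, and every such profile has $h$ $A$-players.*

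*Proof.* Part 1 is (5) with $k(v)=j(v)=0$.

In a pair, the vertices of one clique have the same $k(v)$ and the same $j(v)$. The two conditions in (5) exclude each other, so these vertices play alike. The cliques cannot both play $A$, since $q(b-\tau)<b+1$. They can both play $B$ exactly when $\tau\ge b$. If only $K_a$ plays $A$, the conditions are $q(b-\tau)\ge1$ and $q(a-\tau)\le a$, and the second always holds. The case of $K_b$ is symmetric.

In a filter, the clique vertices have $k(v)=r\le\tau$, so they satisfy (5) exactly when they play $B$. The isolated vertices have $k(v)=k$. If $t$ of them play $A$, those playing $A$ require $h\ge t$, and those playing $B$ require $h\le t$. Part 3 follows. ∎

In particular, $P(k)$ has no stable profile when $\tau\ge0$ and $k-1/q<\tau<k$. This lets us confine the level to windows of our choice.

**Lemma 2.** *Let $\kappa$ be a positive integer, and let $(\lambda_i,\mu_i)$ be disjoint open intervals with integer endpoints in $[1,\kappa]$. Suppose $0\le\tau<\kappa$, and suppose $P(k)$ has a stable profile for every integer $k\in[1,\kappa]$ outside these intervals. Then, for some $i$,*
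$$\lambda_i\le\tau\le\mu_i-1/q. \tag{6}$$

*Proof.* The integer $k=\lfloor\tau\rfloor+1$ lies in $[1,\kappa]$ and satisfies $k-1/q<\tau<k$. Hence $\lambda_i<k<\mu_i$ for some $i$, which gives $\lambda_i\le\tau<\mu_i$. The integer $\mu_i$ lies in none of the open intervals, so $P(\mu_i)$ has a stable profile. Thus $\tau\le\mu_i-1/q$. ∎

In an almost complete graph with a hub, every coexistent equilibrium is almost as bad as (2) allows.

**Lemma 3.** *Let $G$ have a hub, and let $k(v)\le\kappa$ for all $v$, where $\kappa\ge1$. Let $X$ be a coexistent $q$-equilibrium, $0<q<1$.*

1. *If the hub plays $B$, then $0\le\tau<\kappa$.*
2. *If $q=q(\gamma)$, then $w(X)=w^*(\gamma)+O(\alpha\kappa/N)$, with an absolute implied constant.*

*Proof.* If the hub plays $B$, then $\tau\ge0$ by Lemma 1, and (5) for any $v\in X$ gives $\tau<\kappa$. Hence $|X|=qN+O(\kappa)$. By swapping, this estimate also holds if the hub plays $A$. The graph misses only $O(\kappa N)$ edges. So the fractions of edges paying $\alpha$, $\beta$ and $\gamma$ are $q^2$, $(1-q)^2$ and $2q(1-q)$, each up to $O(\kappa/N)$. Now apply (1). ∎

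**The construction.** Let $S$ be admissible. Call an even integer $D\ge6$ *suitable* if $S\subseteq[3/D,1-3/D]$ and all endpoints of components of $S$ are multiples of $2/D$. Such integers exist, and their multiples are again suitable. Fix one.

Call an index $i\in\{2,\dots,D/2-1\}$ *full* if $[i/D,(i+1)/D]\subseteq S$. Call it *thin* if $(i+1)/D$ is an isolated point of $S$; thin indices are odd. These intervals and points together make up $S\cap(0,1/2]$. Let $I$ be the set of full and thin indices.

Put $W=2D^2$ and $M=WD^2$. For $i\in I$, define
$$\mu_i=W(D^2-i^2),\qquad \lambda_i=\begin{cases}\mu_i-iW&\text{if $i$ is full,}\\ \mu_i-D&\text{if $i$ is thin.}\end{cases}$$
Since $i(i+1)\le D^2/4$ and $\mu_i-\mu_{i'}\ge(2i+1)W$ for $i'>i$, we get
$$\tfrac34M\le\lambda_i<\mu_i\le M-W,\qquad \mu_{i'}+W\le\lambda_i\quad(i'>i). \tag{7}$$
Let $N$ be a sufficiently large multiple of $D$. For the rest of this section, implied constants depend only on $D$. Define the integers
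$$\Delta=\frac ND-WD+1,\qquad m_i=\frac iD\,(N-\mu_i+iW).$$
They are chosen so that
$$m_i=\frac iD(N-\lambda_i)\ \ \text{for full }i,\qquad m_i+\Delta-1=\frac{i+1}D(N-\mu_i)\ \ \text{for all }i\in I. \tag{8}$$

The graph $G(S,D,N)$ is the join of the following parts.

- *Blockers.* One $P(k)$ for each integer $k\in[1,2M]$ outside the intervals $(\lambda_i,\mu_i)$, $i\in I$.
- *Reservoir.* Write $\Delta=c_1+Mc_2$ with $M\le c_1<2M$. Take $c_1$ copies of $P(M,M+1)$ and $c_2$ copies of $P(M,2M)$.
- *Filters.* For each thin $i$, the two filters $F(\mu_i,2D)$ and $F(\mu_i+D/2,2D)$, said to have index $i$.
- *Ballast.* For each $i\in I$, copies of $P(\mu_i)$ and $P(\mu_i+1)$, in numbers such that
$$M(c_1+c_2)+\sum_{\substack{\text{blocker and ballast parts }P(k)\\ k\ge\mu_i}}k+4D\cdot\#\{\text{thin }i'<i\}=m_i. \tag{9}$$
- *Hubs.* As many as are needed to reach $N+1$ vertices.

To see that this is possible, choose the ballast in increasing order of $i$. By (7), later choices do not disturb (9). Let $i^-$ be the index preceding $i$ in $I$, or $1$ if there is none. We have $M(c_1+c_2)=N/D+O(1)$, and the blockers and filters have $O(1)$ vertices. So before step $i$, the left side of (9) falls short by $(i-i^-)N/D+O(1)$. For large $N$ this is a nonnegative integer combination of $\mu_i$ and $\mu_i+1$.

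With $i^*=\max(I\cup\{1\})$, the parts other than hubs have
$$\bigl(3+2(i^*-1)\bigr)\frac ND+O(1)\le\Bigl(1-\frac1D\Bigr)N+O(1)$$
vertices. So there are at least two hubs, and the graph is connected. Every vertex has $k(v)\le2M$.

**Lemma 4.** *Suppose that (6) holds for some $i\in I$.*

1. *In any stable profiles, the pairs together have at least $m_i-O(1)$ $A$-players.*
2. *If $q\ge1/D$, then all parts other than the filters of index $i$ have stable profiles. The possible total numbers of $A$-players in these parts are exactly the integers in $[m_i,m_i+\Delta]$.*

*Proof.* We use Lemma 1 and (7). Hubs play $B$. Each blocker or ballast part $P(k)$ has either $k\ge\mu_i$ or $k\le\lambda_i$. It has a stable profile, and it contributes exactly $k$ $A$-players in the first case and none in the second.

In a reservoir pair exactly one clique plays $A$, and either choice is stable. Since $c_1\ge M$, the possible contributions of the reservoir are exactly $M(c_1+c_2)+x$ with $x\in\{0,\dots,\Delta\}$. With (9), this proves part 1.

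Lemma 1 applies to the filters because $\tau\ge\frac34M\ge2D$. A filter of index $i'>i$ has $h\le0$ and contributes $0$. If $q\ge1/D$, a filter of index $i'<i$ has $h\ge qW\ge2D$ and contributes $2D$. Part 2 now follows from (9). ∎

**Theorem 1.** *A set $S\subseteq(0,1)$ is the coexistence set of a finite connected graph if and only if it is admissible. More precisely, if $S$ is admissible and $D$ is suitable, then $\operatorname{Coex}(G(S,D,N))=S$ for all sufficiently large multiples $N$ of $D$.*

*Proof.* Necessity was shown after (3). For the converse, fix a hub. By swapping, it suffices to prove that a nonempty $q$-equilibrium in which this hub plays $B$ exists if and only if $q\in S\cap(0,1/2]$.

*Only these thresholds occur.* Let $X$ be such an equilibrium. Lemmas 3 and 2, with $\kappa=2M$, give (6) for some $i\in I$. By Lemma 4(1),
$$q=\frac{|X|}{N-\tau}\ge\frac{m_i-O(1)}{N}=\frac iD-O(1/N)\ge\frac1D.$$
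So Lemma 4(2) applies.

If $i$ is full, then $m_i\le|X|\le m_i+\Delta$. Also, (6) is equivalent to
$$q(N-\mu_i)+1\le|X|\le q(N-\lambda_i). \tag{10}$$
Hence $q(N-\lambda_i)\ge m_i$ and $q(N-\mu_i)\le m_i+\Delta-1$. By (8), $i/D\le q\le(i+1)/D$.

If $i$ is thin, the values of $h$ for its two filters are $h_1=q(\mu_i-\tau)$ and $h_2=h_1+qD/2$. By (6), both lie in $(0,2D)$. So both are integers, and $q$ is a multiple of $2/D$. Moreover $m_i\le|X|\le m_i+\Delta+4D$, which puts $q$ within $O(1/N)$ of $[i/D,(i+1)/D]$. Since $i$ is odd and $N$ is large, $q=(i+1)/D$.

*All these thresholds occur.* Let $i$ be full and $q\in[i/D,(i+1)/D]$. The interval in (10) has length $qiW-1\ge1$, so it contains an integer. By (8), its lower end is at most $m_i+\Delta$ and its upper end is at least $m_i$. It therefore contains an integer $m\in[m_i,m_i+\Delta]$. Put $\tau=N-m/q$. Then (6) holds, and Lemma 4(2) gives stable profiles with $m=q(N-\tau)$ $A$-players in total. They form the required equilibrium.

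Let $i$ be thin and $q=(i+1)/D$. Put $\tau=\mu_i-1/q$, which satisfies (6). The two filters of index $i$ have stable profiles with $1$ and $1+(i+1)/2$ $A$-players. By (8), the required total is $q(N-\tau)=m_i+\Delta$. The other parts must thus supply $m_i+\Delta-2-(i+1)/2$ $A$-players, which they can by Lemma 4(2). ∎

## 4 Price of Anarchy of a Fixed Network

By Theorem 1 and Lemma 3, the graph $G=G(S,D,N)$ switches between the two extremes in (2). For $\gamma<\beta$,
$$w_G(\gamma)=\begin{cases}w^*(\gamma)+O(1/N)&\text{if }q(\gamma)\in S,\\ \beta&\text{if }q(\gamma)\notin S.\end{cases} \tag{11}$$
In this section, implied constants depend only on $D$ and $\alpha$. To obtain intermediate values we combine several such graphs. They can be connected without changing their equilibria.

**Lemma 5.** *Take disjoint graphs of the form $G(S,D,N)$, all with the same $D$. Choose one hub in each, and connect the chosen hubs by a path. For $q\in[1/D,1-1/D]$, a profile of the resulting graph is a $q$-equilibrium if and only if its restriction to each original graph is one.*

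*Proof.* Only the chosen hubs gain neighbors. Under either of the two conditions, therefore, every other vertex satisfies (5) in its original graph.

Consider one original graph with chosen hub $u$, and compute $g$ and $\tau$ there. After swapping if necessary, some other hub plays $B$, so $\tau\ge0$. The blockers are stable, so either $\tau\ge2M$ or Lemma 2 applies. By (7), $\tau\ge\frac34M$ in both cases. Now (4) gives
$$g(u)\le-q\tau\le-\frac{3M}{4D}<-2.$$
There are at most two path edges at $u$, and each changes $g(u)$ by less than $1$. So $u$ has the same unique best response with and without them. ∎

**Lemma 6.** *Let $L\ge3$ be an integer. Let $\theta:[1/L,1/2]\to[0,1]$ be upper semicontinuous, have one-sided limits everywhere, and be continuous at irrational points. Then there are admissible sets $S_1,\dots,S_L$ such that*
$$\Bigl|\theta(q)-\frac1L\#\{\ell:q\in S_\ell\}\Bigr|\le\frac2L\qquad\text{for all }q\in[1/L,1/2].$$

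*Proof.* Around each point $x$ of the domain choose an open interval with rational endpoints, as follows. If $x$ is irrational, $\theta$ varies by at most $1/L$ on the interval. If $x$ is rational, it does so on each side of $x$.

Take a finite subcover, and cut the domain at the endpoints of its intervals and at their rational points $x$. This gives finitely many rational cut points, including $1/L$ and $1/2$. On each open cell between consecutive cut points, $\theta$ varies by at most $1/L$.

Let $\psi$ equal $\theta$ at the cut points, and the infimum of $\theta$ on each open cell. Then $0\le\theta-\psi\le1/L$. By upper semicontinuity, the value of $\psi$ at a cut point is at least its value on the adjacent cells. So $\{\psi\ge\ell/L\}$ is a finite union of closed rational intervals. Let $S_\ell$ be the union of this set and its reflection in $1/2$. Each $q\in[1/L,1/2]$ lies in exactly $\lfloor L\psi(q)\rfloor$ of the sets $S_\ell$. ∎

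**Theorem 2 (Main Theorem).** *Fix $\alpha>\beta>0$. A function $f:[0,\beta]\to\mathbb R$ is a uniform limit of functions $\operatorname{PoA}_G$ of finite connected graphs if and only if*

1. *$\alpha/\beta\le f(\gamma)\le p(\gamma)$ for all $\gamma$;*
2. *$f$ is upper semicontinuous and has one-sided limits everywhere; and*
3. *$f$ is continuous at every $\gamma$ for which $q(\gamma)$ is irrational.*

*In particular, every continuous function satisfying condition 1 is such a limit. For each $f$ satisfying 1–3 and each $\varepsilon>0$, error at most $\varepsilon$ is achieved by arbitrarily large connected graphs whose maximum degree is bounded in terms of $f,\varepsilon,\alpha,\beta$.*

*Proof.* As $\alpha>\beta$, the map $\gamma\mapsto q(\gamma)$ is a decreasing homeomorphism from $[0,\beta]$ onto $[0,\bar q]$, where $\bar q=\beta/(\alpha+\beta)<1/2$.

*Necessity.* For $\operatorname{PoA}_G$, condition 1 is (2). By (3), finitely many rational thresholds divide $[0,1]$ into open intervals on which the set of equilibria is constant. An equilibrium on such an interval remains one at its endpoints. Since each $w(X)$ is affine in $\gamma$, conditions 2 and 3 hold for $\operatorname{PoA}_G$. All three conditions are preserved by uniform limits.

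*Sufficiency.* For $\gamma<\beta$ we have $w^*(\gamma)<\beta$, so we may define $\theta$ on $(0,\bar q]$ by
$$\frac{\alpha}{f(\gamma)}=\beta-\theta(q(\gamma))\,\bigl(\beta-w^*(\gamma)\bigr).$$
Extend $\theta$ to $(0,1/2]$ by the constant $\theta(\bar q)$, and fix an integer $L\ge3$. By conditions 1–3, the restriction of $\theta$ to $[1/L,1/2]$ satisfies the hypotheses of Lemma 6. Let $S_1,\dots,S_L$ be the resulting sets.

Choose $D\ge L$ suitable for all of them, and a large multiple $N$ of $D$. For any $R\ge1$, take $R$ copies of each $G(S_\ell,D,N)$ and connect them as in Lemma 5. The resulting graph $G$ is connected and has maximum degree at most $N+2$.

Suppose $q(\gamma)\ge1/L$. By Lemma 5, the equilibria of the copies can be chosen independently, and $G$ has no others. Each copy has $(1+O(1/N))N^2/2$ edges, and the path holds a fraction $O(1/N^2)$ of all edges. So (11) gives, uniformly in $\gamma$ and $R$,
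$$w_G(\gamma)=\beta-\frac{\#\{\ell:q(\gamma)\in S_\ell\}}{L}\,\bigl(\beta-w^*(\gamma)\bigr)+O(1/N).$$
Hence $|w_G(\gamma)-\alpha/f(\gamma)|\le2\beta/L+O(1/N)$.

If $q(\gamma)<1/L$, then $w_G(\gamma)$ and $\alpha/f(\gamma)$ both lie in $[w^*(\gamma),\beta]$. By (1), this interval has length at most $\beta/L$, so the same estimate holds.

Both $w_G$ and $\alpha/f$ are at least $\beta/2$. Therefore
$$\sup_{\gamma\in[0,\beta]}\bigl|\operatorname{PoA}_G(\gamma)-f(\gamma)\bigr|\le\frac{4\alpha}{\beta^2}\Bigl(\frac{2\beta}L+O(1/N)\Bigr).$$
Taking first $L$ and then $N$ large makes this at most $\varepsilon$ for every $R$. ∎

The theorem determines how much harm an increase in compatibility can do.

**Corollary 1.** *For $\alpha>\beta$ and $0\le\gamma_1<\gamma_2\le\beta$,*
$$\sup_{G\text{ connected}}\frac{\operatorname{PoA}_G(\gamma_2)}{\operatorname{PoA}_G(\gamma_1)}=\frac{\beta(\alpha+\beta-2\gamma_2)}{\alpha\beta-\gamma_2^2}.$$

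*Proof.* The right side is $p(\gamma_2)/(\alpha/\beta)$, which is an upper bound by (2). For the lower bound, apply Theorem 2 to a continuous $f$ between $\alpha/\beta$ and $p$ with $f(\gamma_1)=\alpha/\beta$ and $f(\gamma_2)=p(\gamma_2)$. ∎

This factor does not depend on $\gamma_1$, and it tends to $2$ as $\alpha\downarrow\beta$ and $\gamma_2\downarrow0$.

**Remark 1.** The innovation must be strictly better. If $\alpha=\beta$, then $q(\gamma)=1/2$ for all $\gamma<\beta$. The equilibria do not change, so $\operatorname{PoA}_G$ is non-increasing on every graph. The restriction to pure equilibria, as in [5], also matters. On every graph, the profile in which all players choose $A$ with probability $q$ is a mixed equilibrium with average payoff $w^*$.

**Example.** Let $\alpha=3$, $\beta=2$ and $G=K_{3,3}$. For $\gamma<1$ we have $1/3<q\le2/5$, so each player must follow the majority of the opposite side. For $\gamma>1$ we have $q<1/3$, so no $B$-player can have a neighbor playing $A$. In both cases only consensus is possible, and the PoA is $3/2$. At $\gamma=1$, one $A$-player on each side forms an equilibrium, and the PoA is $9/5=p(1)$. This equilibrium has the edge counts of the second tightness example in [5].

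The spike in this example depends on ties. Theorem 2 does not: its approximation is uniform, while a given connected graph has indifferent players at only finitely many values of $\gamma$.

## 5 Computational Tightness of the PoA Upper Bound

**Theorem 3.** *Fix rational payoffs $\alpha\ge\beta>\gamma\ge0$ and a number $\varepsilon$ with $0<\varepsilon<p(\gamma)-\alpha/\beta$. Given a connected graph $G$, it is NP-hard to distinguish between the following cases:*

- *$\operatorname{PoA}_G(\gamma)\ge p(\gamma)-\varepsilon$;*
- *the only pure equilibria are the two consensus profiles, so that $\operatorname{PoA}_G(\gamma)=\alpha/\beta$.*

We replace the filters by a part that has a stable profile only if a given formula is satisfiable. Call a vertex set $Y$ of a graph *good* if it is independent and every vertex outside $Y$ has at least two neighbors in $Y$. These are the $(2\text{-}d)$-kernels, whose existence problem is known to be NP-complete [4]. We include a short reduction because we also need to know their size.

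**Lemma 7.** *From a 3-CNF formula with $\nu$ variables and $c$ clauses, one can build in polynomial time a graph $H$ that has a good set if and only if the formula is satisfiable. Every good set has $2\nu+c$ vertices.*

*Proof.* For each variable $x$ take a 4-cycle $x,\bar x,x',\bar x'$. For each clause take a vertex adjacent to its unprimed literals and to a new leaf.

A good set contains all the leaves, and hence no clause vertex. It therefore meets each 4-cycle in one of the two opposite pairs, which defines a truth assignment. A set of this form is good exactly when each clause vertex has a second neighbor in it, that is, a true literal. ∎

*Proof of Theorem 3.* The threshold $q=q(\gamma)\in(0,1/2]$ is a fixed rational number. Take $H$ from Lemma 7 and set
$$\lambda=|V(H)|,\qquad\mu=\lambda+\lceil1/q\rceil,\qquad k_0=\lambda+\lfloor1/q\rfloor+1,\qquad\kappa=2\mu+1.$$
Attach new leaves to each vertex of $H$ until its degree is $k_0$, and let $Q$ be the complement of the resulting graph.

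Consider $Q$ as a part at level $\tau=\lambda$. The new leaves have $k(v)=1\le\tau$, so they satisfy (5) exactly when they play $B$. The vertices of $H$ have $k(v)=k_0$, and $1<q(k_0-\lambda)<2$. For them, (5) says that $j(v)=0$ if $v\in X$ and $j(v)\ge2$ otherwise. Thus the stable profiles of $Q$ at level $\lambda$ are exactly the good sets of $H$.

Build $G$ as a join in three steps.

- Take $Q$ and one blocker $P(k)$ for each integer $k\in[1,\kappa]\setminus(\lambda,\mu)$. Let $n_0$ be their total number of vertices, and put $y=2\nu+c+\sum_{k=\mu}^{\kappa}k$. Note that $y\le n_0$.
- Let $C$ be a sufficiently large integer, depending only on the payoffs and $\varepsilon$. Let $N$ be the least integer with $N\ge C(n_0+\kappa^2)$ for which $m=q(N-\lambda)$ is an integer. Add copies of $P(\mu,2\mu)$ and $P(\mu,2\mu+1)$ whose larger cliques have $m-y$ vertices in total. This is possible because $m-y\ge\kappa^2$.
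- Add hubs to reach $N+1$ vertices. The earlier parts have at most $n_0+3m/2\le n_0+3N/4\le N$ vertices, so there is at least one hub.

The graph is connected, has $k(v)\le\kappa$ for all $v$, and is built in polynomial time.

Suppose the formula is satisfiable. Let $X$ consist of a good set of $H$, one clique of each blocker $P(k)$ with $k\ge\mu$, and the larger clique of each pair from the second step. Then $|X|=m$, so the level is $\lambda$. The part $Q$ is stable. Since $\lambda\le\mu-1/q$, Lemma 1 shows that all other parts are stable too. So $X$ is a coexistent equilibrium. Lemma 3 gives $w(X)=w^*(\gamma)+O(\alpha/C)$, and hence $\operatorname{PoA}_G(\gamma)\ge p(\gamma)-\varepsilon$.

Conversely, suppose $G$ has a coexistent $q$-equilibrium. After swapping if necessary, we have a coexistent $q'$-equilibrium $X$, with $q'\in\{q,1-q\}$, in which a hub plays $B$. By Lemma 3, its level satisfies $0\le\tau<\kappa$. By Lemma 1, it contains no hub and at most one clique of each pair. Therefore
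$$q'(N-\kappa)<|X|\le m+n_0\le qN+n_0.$$
If $q'\ne q$, then $q<1/2$ and $(1-2q)N<n_0+\kappa$, which is false for large $C$. So $q'=q$.

Lemma 2 now gives $\lambda\le\tau\le\mu-1/q<\lambda+1$. The number $q(\tau-\lambda)=m-|X|$ is thus an integer in $[0,1)$, so $\tau=\lambda$. The restriction of $X$ to $Q$ is then a good set of $H$, and the formula is satisfiable. ∎

Say that an algorithm has *ratio* $\rho$ if its output always lies between $\operatorname{PoA}_G(\gamma)$ and $\rho\operatorname{PoA}_G(\gamma)$.

**Corollary 2.** *Fix rational payoffs $\alpha\ge\beta>\gamma\ge0$. Unless P = NP, the best ratio of a polynomial-time algorithm is exactly $\beta p(\gamma)/\alpha$. For $\gamma=0$ this is $1+\beta/\alpha$.*

*Proof.* By (2), the constant output $p(\gamma)$ has this ratio. A smaller ratio would separate the two cases of Theorem 3 for small enough $\varepsilon$. ∎

## 6 Conclusion

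Compatibility improves the worst case over all networks, but when the innovation is strictly better, this monotonicity does not pass to individual networks. The pure PoA of one connected network can follow, as closely as we wish, any continuous curve between $\alpha/\beta$ and the bound of Chen and Wu. The reason is that coexistent equilibria can appear and disappear on any admissible set of thresholds. For fixed rational payoffs with $\gamma<\beta$, it is also NP-hard to tell at which end of the range a given network lies.

Our networks are built from almost complete communities, whose size grows with the required accuracy. We do not know which coexistence sets and PoA curves occur for regular graphs, planar graphs or graphs of large girth. It would also be useful to find natural conditions on a network under which more compatibility never raises the PoA.
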